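\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\CC}{\operatorname{Cov}}
\newcommand{\ba}{\boldsymbol{\alpha}}

\title{A short proof of the asymptotic variance comparison\\ of explicit Dirichlet shape estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oikonomidis and Trevezas proved that the score-adjusted estimator (SA) of the Dirichlet shape parameters has a strictly smaller asymptotic variance than the pooled moment estimator (M2) in every component, provided that no parameter is below 1. We give a short proof of this theorem. One sum of squares bounds the variance difference in terms of the harmonic mean of the parameters, and the resulting estimate reduces to a perfect square. The argument needs no eigenvalues, determinants, or case distinctions. The same normalization also yields brief proofs of their two comparisons with the marginal moment estimator (M1).
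\end{abstract}

\section{Introduction}

The Dirichlet family is a standard model for random proportions, with the beta family as its two-part case \citep{ng2011}. Its likelihood equations have to be solved numerically, so closed-form estimators are of interest, and one would like to know which of them is the most accurate.

\citet{tamae2020} proposed the score-adjusted estimator (SA) for the beta distribution and showed that it improves on the marginal moment estimator (M1) when the two parameters agree. \citet{ot2025} extended SA to $k$ components. More recently, \citet{ot2026} introduced a pooled moment estimator (M2) and compared the componentwise asymptotic variances of all three. They showed that SA improves on M1 for $k=2$, and that M2 improves on M1 for $k\geq3$. Their main result, Theorem~4 of that paper, states that SA improves on M2 when $k\geq3$ and all parameters are at least $1$. They also showed that some lower bound on the parameters is necessary.

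As far as we know, theirs is the only proof of this theorem. It first computes three power sums of the eigenvalues of an auxiliary matrix, one of them through an expansion in principal minors. These lead to a mixed inequality, proved separately for $k=3$ and $k\geq4$, which eliminates the sums of the reciprocals and of the cubes of the parameters. A further chain of estimates then eliminates the sum of their squares.

In this note, we keep the sum of reciprocals and eliminate the other two sums together. They can be made to enter the variance difference through a single combination, which is at least a multiple of the sum of reciprocals. To see this, it is enough to add up the squared lengths of $k$ explicit vectors with two sets of weights (Lemma~\ref{lem:squares}). What remains is bounded below by a perfect square.

We take from \citet{ot2026} the use of the arithmetic--geometric mean inequality to remove the index of the component, and the choice of trigamma bound, for which see also \citet{guo2015}. The last inequality of Lemma~\ref{lem:squares} is equivalent to an intermediate bound in the proof of their Lemma~9. The new ingredients are its direct proof and the way it is applied, which together replace the spectral lemma, the mixed inequality, and the subsequent estimates.

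Section~\ref{sec:background} defines the estimators and records their asymptotic variances. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:M1}, which is not needed for that proof, treats the two comparisons with M1, and Section~\ref{sec:conclusion} closes the note. For completeness, the Appendix rederives the known trigamma bound and variance formulas.

\section{Background}\label{sec:background}

Let $k\geq2$ and $[k]=\{1,\ldots,k\}$. For $\ba\in(0,\infty)^k$, the Dirichlet distribution $\mathcal D_k(\ba)$ has density proportional to $\prod_m x_m^{\alpha_m-1}$ on the open simplex. A bar denotes an average over $N\geq2$ independent copies of $\mathbf X\sim\mathcal D_k(\ba)$, and unspecified sums run over $[k]$.

\begin{definition}
The SA, M2, and M1 estimators of $\alpha_i$ are, in this order,
\[
\frac{(k-1)\overline{X_i}}{\sum_m\bigl(\overline{X_m\ln X_m}-\overline{X_m}\;\overline{\ln X_m}\bigr)},
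\qquad
\frac{\bigl(1-\sum_m\overline{X_m^2}\bigr)\overline{X_i}}{\sum_m\bigl(\overline{X_m^2}-\overline{X_m}^{\,2}\bigr)},
\qquad
\frac{\bigl(\overline{X_i}-\overline{X_i^2}\bigr)\overline{X_i}}{\overline{X_i^2}-\overline{X_i}^{\,2}}.
\]
Their asymptotic variances, under the scaling $\sqrt N$, are denoted by $\tau_i^2$, $w_i^2$, and $\sigma_i^2$.
\end{definition}

We separate the total concentration from the mean vector by writing
\[
n=k-1,\qquad t=\sum_m\alpha_m,\qquad \theta=\frac{t+1}{t+2},\qquad \mathbf p=\frac{\ba}{t},
\]
and we set
\[
P_r=\sum_m p_m^r,\qquad v=1-P_2,\qquad q=\frac{P_2-2P_3+P_2^2}{v^2}.
\]
Proposition~\ref{prop:variances} restates formulas (4) and (12) of \citet{ot2026} in this notation. Its proof is in the Appendix.

\begin{proposition}\label{prop:variances}
Let $\psi_1$ be the trigamma function and $s=\sum_m\alpha_m(t-\alpha_m)\psi_1(\alpha_m)$. For every $\ba\in(0,\infty)^k$ and $i\in[k]$,
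\begin{align}
\frac{t+1}{\alpha_i^2}\,\tau_i^2
&=\frac{n-2}{np_i}+\frac{t+2}{n}+\frac{s}{n^2},\label{eq:tau}\\
\frac{t+1}{\alpha_i^2}\,w_i^2
&=\frac1{p_i}-1+\frac{4\theta p_i}{v}
+\frac{2\theta}{t+3}\left\{4+\frac{(t-1)^2}{tv}+(t^2-1)q\right\}.\label{eq:w}
\end{align}
\end{proposition}

\section{Comparison of SA and M2 in the Dirichlet case}\label{sec:main}

The comparison involves three functions of the mean vector:
\[
y=\frac nv,\qquad z=nq-1,\qquad h=\frac1k\sum_m\frac1{p_m}.
\]
Lemma~\ref{lem:gap} expresses the variance difference through $y$ and $z$, and Lemma~\ref{lem:squares} relates these to $h$.

\begin{lemma}\label{lem:gap}
For every $\ba\in(0,\infty)^k$ and $i\in[k]$,
\begin{equation}\label{eq:gap}
G_i:=\frac{n(t+1)}{\alpha_i^2}\,(w_i^2-\tau_i^2)
=\frac2{p_i}+4\theta yp_i-n-H+\frac{2\theta B}{t+3},
\end{equation}
where
\[
H=\frac1n\sum_m(t-\alpha_m)\{\alpha_m\psi_1(\alpha_m)-1\},
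\qquad
B=4k-5t-11+\frac{(t-1)^2}{t}\,y+(t^2-1)z.
\]
\end{lemma}

\begin{proof}
Subtract \eqref{eq:tau} from \eqref{eq:w}, multiply by $n$, and substitute $s/n=t+H$. This leaves a term $-2(t+1)$, which becomes $-(t+2)(t+3)$ when moved inside the braces of \eqref{eq:w}. Finally, $4n+(t^2-1)-(t+2)(t+3)=4k-5t-11$.
\end{proof}

\begin{lemma}\label{lem:squares}
For every $\ba\in(0,\infty)^k$, we have $z\geq0$ and $k\leq y\leq h$. If $\ba\in[1,\infty)^k$, then also
\[
h\leq t\qquad\text{and}\qquad h\leq y+tz.
\]
\end{lemma}

\begin{proof}
Since $P_2\geq1/k$, we have $y\geq k$. Let $\mathbf e_m$ be the $m$-th standard basis vector, let $\mathbf 1$ be the vector of ones, and put
\begin{align*}
R_m&:=\bigl\|\,yp_m(\mathbf e_m-\mathbf p)-(\mathbf e_m-\mathbf 1/k)\,\bigr\|^2\\
&\phantom{:}=y^2p_m^2(1-2p_m+P_2)-2yp_m(1-p_m)+\frac nk.
\end{align*}
Summing and using $yv=n$, we obtain
\[
\sum_mR_m=n^2q-2n+n=nz,
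\qquad
\sum_m\frac{R_m}{p_m}=y^2v-2yn+nh=n(h-y).
\]
Hence $z\geq0$ and $h\geq y$. If every $\alpha_m\geq1$, then every $1/p_m\leq t$. Therefore $h\leq t$, and the second sum is at most $t$ times the first.
\end{proof}

\begin{theorem}[{\citealp[Theorem~4]{ot2026}}]\label{thm:main}
If $k\geq3$ and $\ba\in[1,\infty)^k$, then $\tau_i^2<w_i^2$ for every $i\in[k]$.
\end{theorem}

\begin{proof}
We have $t\geq k\geq3$. Put $u=h-k$, so that $0\leq u\leq t-k$ by Lemma~\ref{lem:squares}. We bound the terms of \eqref{eq:gap} in turn.

First, $\theta\geq4/5$ and $y\geq3$, so the arithmetic--geometric mean inequality yields
\begin{equation}\label{eq:first}
\frac2{p_i}+4\theta yp_i\geq2\sqrt{\frac{96}{5}}>\frac{17}2.
\end{equation}

Second, $x\psi_1(x)-1<2/(3x)$ for $x\geq1$, by Lemma~\ref{lem:trigamma} of the Appendix. Since $2k\leq3n$,
\begin{equation}\label{eq:second}
H<\frac2{3n}\sum_m\left(\frac1{p_m}-1\right)=\frac{2k}{3n}(n+u)\leq\frac{2k}3+u.
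\end{equation}

Third, $(t-1)^2/t\geq t-2$ and $t^2-1\geq t(t-2)$. By Lemma~\ref{lem:squares}, $z\geq0$ and $y+tz\geq k+u$, so
\[
B\geq4k-5t-11+(t-2)(y+tz)\geq(t+2)(k-5)+(t-2)u-1.
\]
As $\theta(t+2)=t+1$, $\theta(t-2)\geq t-3$, and $\theta\leq1$, it follows that
\begin{equation}\label{eq:third}
\theta B\geq(t+1)(k-5)+(t-3)u-1.
\end{equation}

Insert \eqref{eq:first}--\eqref{eq:third} into \eqref{eq:gap}. With $\xi=u+(k-3)/3$, the result is
\begin{align*}
(t+3)G_i&>(t+3)\left(\frac{19}2-\frac{5k}3-u\right)+2(t+1)(k-5)+2(t-3)u-2\\
&=(t-9)\xi+\frac{t+15}2.
\end{align*}
From $0\leq u\leq t-k$ and $k\geq3$ we get $0\leq\xi\leq t-3$. Therefore
\[
(t+3)G_i>(\xi-6)\xi+9=(\xi-3)^2\geq0.\qedhere
\]
\end{proof}

\begin{remark}
The vector whose squared length is $R_m$ is the $m$-th row of
\[
y\{\operatorname{diag}(\mathbf p)-\mathbf p\mathbf p^\top\}-(\mathbf I_k-\mathbf 1\mathbf 1^\top/k).
\]
The matrix in braces is, up to scale, the one whose spectrum is studied in Lemma~8 of \citet{ot2026}. Working with its rows is what removes the need for its eigenvalues.
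\end{remark}

\section{Comparisons with the marginal moment estimator}\label{sec:M1}

The same formulas shorten Theorems~1 and~2 of \citet{ot2026}. Applying M2 to the pair $(X_i,1-X_i)\sim\mathcal D_2(\alpha_i,t-\alpha_i)$ gives the M1 estimator of $\alpha_i$, with numerator and denominator both doubled. Moreover,
\begin{equation}\label{eq:e3}
(1-q)v^2=1-3P_2+2P_3=6\sum_{j<l<m}p_jp_lp_m,
\end{equation}
so $q=1$ when there are two components. Hence $\sigma_i^2$ is given by \eqref{eq:w} with $q$ replaced by $1$ and $v$ replaced by $v_i:=2p_i(1-p_i)$.

\begin{theorem}\label{thm:beta}
If $k=2$ and $\ba\in(0,\infty)^2$, then $\tau_i^2<w_i^2=\sigma_i^2$ for $i=1,2$.
\end{theorem}

\begin{proof}
By symmetry, take $i=1$. Here $n=1$, $z=0$, and $2y=1/(p_1p_2)=1/p_1+1/p_2$. Thus
\[
\frac2{p_1}+4\theta yp_1=4\theta y+\frac{2(1-\theta)}{p_1}>4\theta y+2-2\theta.
\]
Lemma~\ref{lem:trigamma} and the convexity of $x\mapsto(t-x)/(2x+1)$ give
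\[
H<2y-2-\sum_m\frac{t-\alpha_m}{2\alpha_m+1}\leq2y-2-\frac t{t+1}.
\]
By \eqref{eq:gap},
\[
G_1>(4\theta-2)y+4-2\theta-\frac1{t+1}+\frac{2\theta}{t+3}\left\{\frac{(t-1)^2}t\,y-5t-3\right\}.
\]
The right-hand side increases with $y$, because $\theta>1/2$. Since $y\geq2$, evaluating it at $y=2$ shows that
\[
G_1>\frac{4(t+1)^2}{t(t+2)(t+3)}-\frac1{t+1}>0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:pooling}
If $k\geq3$ and $\ba\in(0,\infty)^k$, then $w_i^2<\sigma_i^2$ for every $i\in[k]$.
\end{theorem}

\begin{proof}
Let $E_2>0$ and $E_3\geq0$ be the elementary symmetric polynomials of degrees two and three in $(p_m)_{m\neq i}$. Then $v=v_i+2E_2$, so
\[
\Delta:=\frac1{v_i}-\frac1v=\frac{E_2}{p_i(1-p_i)v}>0.
\]
A comparison of coefficients shows that $E_3\sum_{m\neq i}p_m\leq E_2^2$, a weak form of Newton's inequality. Hence \eqref{eq:e3} gives
\[
0\leq1-q=\frac{6(p_iE_2+E_3)}{v^2}\leq\frac{6E_2}{v^2}\left(p_i+\frac{E_2}{1-p_i}\right)=3p_i\Delta.
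\]
By \eqref{eq:w},
\[
\frac{t+1}{\alpha_i^2}(\sigma_i^2-w_i^2)
=\frac{2\theta}{t+3}\left\{2(t+3)p_i\Delta+\frac{(t-1)^2}t\Delta+(t^2-1)(1-q)\right\},
\]
and the expression in braces is at least $6p_i\Delta-3p_i\Delta>0$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Unequal parameters increase $h$, and with it the bound on the trigamma term in the variance of SA. They also increase $y+tz$, which appears in the lower bound for the variance of M2. The inequality $h\leq y+tz$ compares the two effects directly, and this suffices for Theorem~\ref{thm:main} in all dimensions $k\geq3$ at once. We have not tried to lower the threshold $1$. Its optimal value, which \citet{ot2026} bound from below and leave open, would require sharper estimates.

\section*{Appendix}

This Appendix proves the two known results used above. The first is a standard trigamma bound \citep{guo2015}.

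\begin{lemma}\label{lem:trigamma}
For $x>0$,
\[
x\psi_1(x)-1<\frac1x-\frac1{2x+1}.
\]
For $x\geq1$, the right-hand side is at most $2/(3x)$.
\end{lemma}

\begin{proof}
In the series $\psi_1(x)=\sum_{j\geq0}(x+j)^{-2}$, bound each term with $j\geq1$ strictly by $(x+j-\frac12)^{-1}-(x+j+\frac12)^{-1}$. Telescoping gives $\psi_1(x)<x^{-2}+(x+\frac12)^{-1}$, which is the first claim. The second follows from $2x+1\leq3x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variances}]
Both estimators are smooth functions of sample averages of square-integrable variables, so the delta method applies.

\medskip\noindent
\emph{The estimator SA.} Let $U=\sum_m(X_m-p_m)(\ln X_m-\EE\ln X_m)$. We check below that $\EE U=n/t$. Given this, the delta method yields
\begin{equation}\label{eq:delta-SA}
\tau_i^2=\VV\left(tX_i-\frac{t^2p_i}{n}\,U\right).
\end{equation}
Write $X_m=Y_m/T$, where the $Y_m$ are independent gamma variables with shapes $\alpha_m$ and unit scale, and $T=\sum_mY_m$. Then $T$ is independent of $\mathbf X$, with $\EE T=t$ and $\EE T^2=t(t+1)$. Put $Z_m=Y_m-\alpha_m$ and $\lambda_m=\ln Y_m-\EE\ln Y_m$.

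If $Y_m$ is given shape $a$ instead, the means of $Z_m$ and $Z_m^2$ are $a-\alpha_m$ and $a+(a-\alpha_m)^2$. The score at $a=\alpha_m$ is $\lambda_m$, with variance $\psi_1(\alpha_m)$. Differentiating once and twice in $a$ therefore gives
\[
\EE(Z_m\lambda_m)=\EE(Z_m^2\lambda_m)=1,\qquad \EE(Z_m^2\lambda_m^2)=\alpha_m\psi_1(\alpha_m)+2.
\]
Since $\sum_m(X_m-p_m)=0$, the terms involving $\ln T$ cancel from $U$, and
\[
TU=\sum_m(1-p_m)Z_m\lambda_m-\sum_{m\neq j}p_mZ_j\lambda_m.
\]
The pairs $(Z_m,\lambda_m)$ are independent and centered. Hence $\EE(TU)=n$, $\EE(Z_iTU)=1-p_i$, and
\[
\VV(TU)=\sum_m(1-p_m)^2\{\alpha_m\psi_1(\alpha_m)+1\}
+\sum_{m\neq j}\{p_m^2\alpha_j\psi_1(\alpha_m)+p_mp_j\}=\frac st+n.
\]
Dividing out the moments of $T$, we find
\[
\EE U=\frac nt,\qquad
\CC(X_i,U)=\frac{1-kp_i}{t(t+1)},\qquad
\VV(U)=\frac{s+nt-n^2}{t^2(t+1)}.
\]
Substituting these and $\VV(X_i)=p_i(1-p_i)/(t+1)$ into \eqref{eq:delta-SA} proves \eqref{eq:tau}.

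\medskip\noindent
\emph{The estimator M2.} Let $L=\sum_mp_mX_m$, $S=\sum_mX_m^2$, $A=tP_2+1$, and $\nu=P_3-P_2^2$. The Dirichlet moments are $\EE\prod_mX_m^{r_m}=\prod_m(\alpha_m)_{r_m}/(t)_{r_1+\cdots+r_k}$, where $(a)_r$ is the rising factorial. They give
\[
\EE S=\frac A{t+1},\quad
\EE(X_iS)=\frac{p_i(tA+2tp_i+2)}{(t+1)(t+2)},\quad
\EE S^2=\frac{tA^2+4t^2P_3+10tP_2+6}{(t+1)(t+2)(t+3)},
\]
and
\begin{align*}
\CC(X_i,L)&=\frac{p_i(p_i-P_2)}{t+1},&
\CC(X_i,S)&=\frac{2t}{t+2}\CC(X_i,L),\\
\VV(L)&=\frac\nu{t+1},&
\VV(S)&=\frac{2t\{vA+2t(t+1)\nu\}}{(t+1)^2(t+2)(t+3)}.
\end{align*}
The denominator of M2 converges to $\EE S-P_2=v/(t+1)$, and the delta method yields
\[
w_i^2=\VV\left(tX_i+\frac{(t+1)p_i}{v}\,Q\right),\qquad Q=2tL-(t+1)S.
\]
The covariances above imply $\CC(X_i,Q)=\frac{2t}{t+2}\CC(X_i,L)$ and
\[
\VV(Q)=(t+1)^2\,\VV(S)-\frac{4t^3}{t+2}\VV(L)
=\frac{2t}{(t+2)(t+3)}\left\{vA-\frac{2t(t-1)}{t+1}\,\nu\right\}.
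\]
Consequently,
\[
\frac{t+1}{\alpha_i^2}\,w_i^2
=\frac1{p_i}-1+\frac{4\theta(p_i-P_2)}v
+\frac{2\theta}{t+3}\left\{\frac{(t+1)^2A}{tv}-(t^2-1)\frac{2\nu}{v^2}\right\}.
\]
Substitute $A=tP_2+1$ and $2\nu/v^2=P_2/v-q$, and move $-4\theta P_2/v$ inside the braces. The coefficient of $P_2/v$ there becomes $(t+1)^2-(t^2-1)-2(t+3)=-4$. Since $-4P_2/v=4-4/v$ and $(t+1)^2-4t=(t-1)^2$, this is \eqref{eq:w}.
\end{proof}

\end{document}
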